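# Mixing Times of Edge Reversals in Markov Equivalence Classes: Core Graph Formulas and the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directed acyclic graphs in a Markov equivalence class are connected by reversals of single edges. He and Yu showed that, once a core graph is fixed, the size of a class has a simple formula in the number $m$ of dominating vertices. We ask whether the time that random reversals need to explore the class also has such a formula, and we show that it does. For every core graph, the relaxation time has order $m^{\alpha}(\log m)^{\beta}$, where the integers $\alpha\ge2$ and $\beta\in\{-1,0,1\}$ can be computed in polynomial time. Every such order occurs except $m^2/\log m$. The mixing time has the order of the larger of the relaxation time and $m^2\log m$. We also determine the worst case, for which only an exponential lower bound was known: the slowest class on $p$ vertices has mixing time $(p!)^{1/2+o(1)}$.

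**Keywords:** Directed acyclic graph; Markov equivalence class; Core graph; Covered edge; Mixing time

## 1. Introduction

Observational data identify a directed acyclic graph (DAG) only up to its Markov equivalence class. One can travel between any two members of a class by reversing one edge at a time without leaving the class (Chickering, 1995). These moves are called covered edge reversals, and structure learning procedures apply them at random to explore a class (Castelo and Kočka, 2003). Two quantities therefore describe the complexity of a class: the number of its members, and the time that random reversals need to spread over them.

The first quantity is well understood. He et al. (2015) count a class by splitting it into rooted sub-classes. He and Yu (2016) delete the dominating vertices of an undirected essential graph and call the remainder its core graph. They prove that a fixed core graph with $m$ dominating vertices represents a class whose size is $m!$ times a polynomial in $m$. Wienöbst et al. (2023) count and sample any class in polynomial time, by a method that does not use reversals.

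Much less is known about the second quantity. The closest work is that of Bernstein and Tetali (2017), who introduce the edge reversal chain on a class. They show that it can be exponentially slow for two large overlapping cliques. They also give a sufficient condition for polynomial mixing, by decomposing the class into products of permutohedra. Zhou and Chang (2021) analyze the different problem of moving between classes. As far as we know, neither the effect of dominating vertices nor the true worst case has been determined.

In this paper, we derive formulas for the relaxation time and the mixing time of every core graph with $m$ dominating vertices, up to factors that depend only on the core graph. The key observation is that the polynomial of He and Yu counts the points of a space that looks like several lattice boxes glued along faces. Random reversals diffuse in this space, and the gluing produces both powers and logarithms of $m$. We then consider arbitrary classes on $p$ vertices. We raise the exponential lower bound to $(p!)^{1/2-o(1)}$ and prove a matching upper bound. We also show that exponentially slow mixing already occurs for outerplanar graphs of maximum degree five.

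Section 2 fixes the notation. Section 3 gives the formulas based on core graphs, and Section 4 treats the worst case. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. Markov Equivalence Class and Edge Reversal

Markov equivalence depends only on the skeleton and on the v-structures, which are the induced subgraphs $u\to v\leftarrow w$ (Verma and Pearl, 1990). A class is represented by its essential graph $\mathcal C$, whose chain components are undirected connected chordal graphs (UCCGs). We write $\Omega(\mathcal C)$ for the class and $\mathrm{Size}(\mathcal C)$ for its size.

If $\mathcal U$ is undirected and chordal, then $\Omega(\mathcal U)$ consists of the acyclic orientations in which every parent set is a clique. A member is *$v$-rooted* if $v$ has no parent, and $\mathrm{Size}(\mathcal U^{(v)})$ is the number of such members.

We regard $\Omega(\mathcal C)$ as a graph in which two DAGs are adjacent when they differ in the direction of exactly one edge. We use three known facts.

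**Lemma 1.**

1. *(Chickering, 1995) Any two members of $\Omega(\mathcal C)$ are joined by a path that reverses each edge on which they differ once, and reverses no other edge.*
2. *(By maximum cardinality search; Tarjan and Yannakakis, 1984) Every ordering of a clique of a chordal graph $\mathcal U$ begins a topological order of some member of $\Omega(\mathcal U)$.*
3. *(Andersson et al., 1997) The chain components of $\mathcal C$ can be oriented independently. Thus $\Omega(\mathcal C)$ is the Cartesian product of the graphs $\Omega(\mathcal U)$ over its chain components $\mathcal U$.*

The *walk* on a finite connected graph $H$ crosses each incident edge at rate one. Its stationary distribution is uniform. For a real function $g$ on the vertices, put
$$
\mathcal E_H(g)=\sum_{xy\in E(H)}(g(x)-g(y))^2,\qquad \mathcal V_H(g)=\min_{c}\sum_x (g(x)-c)^2 .
$$
The *relaxation time* $t_{\rm rel}(H)$ is the least $t\ge0$ such that $\mathcal V_H(g)\le t\,\mathcal E_H(g)$ for all $g$. The *mixing time* $t_{\rm mix}(H)$ is the time needed to come within total variation distance $1/4$ of uniform from every start.

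We use the standard facts (Levin and Peres, 2017) that the relaxation time of a Cartesian product is the largest relaxation time of a factor, and that
$$
(\log 2)\,t_{\rm rel}(H)\le t_{\rm mix}(H)\le t_{\rm rel}(H)\log(4|H|). \tag{1}
$$
Let $\Pi_k$ be the graph of the orderings of $k\ge2$ objects under adjacent transpositions. Both the path on $k$ vertices and $\Pi_k$ (Bacher, 1994) have relaxation time
$$
\frac{1}{2-2\cos(\pi/k)}\le k^2. \tag{2}
$$

We write $\mathrm{Rel}(\mathcal C)$ and $\mathrm{Mix}(\mathcal C)$ for the relaxation and mixing times of $\Omega(\mathcal C)$. If $\mathcal C$ has $n$ edges and a sampler proposes one uniformly chosen edge per step, then one unit of time corresponds to $n$ steps on average.

## 3. Formulas for mixing times of Markov equivalence classes

Throughout this section, $\mathcal K$ is a fixed undirected chordal graph on a nonempty vertex set $V$. It need not be connected. Following He and Yu (2016), $\mathcal K^{m+}$ is obtained by adding $m$ dominating vertices, and $f(\mathcal K,m)=\mathrm{Size}(\mathcal K^{m+})$. Every UCCG with a nonempty core graph has this form, and complete graphs are covered by taking $\mathcal K$ to be a single vertex.

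The symbols $O$, $\lesssim$ and $\asymp$ refer to $m\to\infty$, with constants that depend only on $\mathcal K$.

### 3.1 Shapes and the box graph

A DAG in $\Omega(\mathcal K^{m+})$ orders the added vertices as $w_m\to\cdots\to w_1$, and we say that $w_i$ has *position* $i$. For $v\in V$, let $x_v$ be the number of added vertices that are children of $v$.

**Definition 2 (Box graph and shapes).** The *box graph* $X$ consists of the points $x\in\{0,\dots,m\}^V$ whose support is a clique of $\mathcal K$, with the usual lattice edges. It is the union of the boxes $B_C=\{0,\dots,m\}^C$ over the maximal cliques $C$.

A *shape* is a pair $(D,x)\in\Omega(\mathcal K)\times X$ such that $x_u\ge x_v$ whenever $u\to v$ in $D$. The *shape graph* $\Sigma$ is the subgraph of the Cartesian product of $\Omega(\mathcal K)$ and $X$ induced by the shapes.

**Proposition 3.** *The members of $\Omega(\mathcal K^{m+})$ correspond bijectively to the pairs consisting of an ordering of the added vertices and a shape. In particular, $|\Sigma|=f(\mathcal K,m)/m!$. The edges of $\Omega(\mathcal K^{m+})$ are of two kinds:*

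1. *the ordering is kept, and the shape moves along an edge of $\Sigma$;*
2. *the shape is kept, and the vertices in positions $i$ and $i+1$ are swapped, where no coordinate of $x$ equals $i$.*

We call a position $i$ *free* if no coordinate of $x$ equals $i$. The next proposition shows that the box graph alone determines the order of the relaxation time.

**Proposition 4.** *We have $\mathrm{Rel}(\mathcal K^{m+})\asymp t_{\rm rel}(\Sigma)\asymp t_{\rm rel}(X)\gtrsim m^2$.*

### 3.2 Mixing formulas based on core graphs

The following weights describe how easily the walk passes from one box to another.

**Definition 5 (Conductance).** Let $C$ and $C'$ be distinct maximal cliques of $\mathcal K$. Put $S=C\cap C'$, $s=|S|$ and $d=\min(|C|,|C'|)-s$. The two cliques are *linked* if some path from $C\setminus S$ to $C'\setminus S$ uses only vertices outside $S$ that are adjacent to all of $S$. Their *conductance* is
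$$
\gamma(C,C')=\begin{cases}
m^{s-1}, & d=1,\\
m^{s}/\log m, & d=2,\\
m^{s}, & d\ge3 \text{ and they are not linked},\\
m^{s}\log m, & d\ge3 \text{ and they are linked}.
\end{cases}
$$
We compare such expressions by their order of growth. Let $\Gamma(C,C')$ be the maximum of $\min_i\gamma(C_{i-1},C_i)$ over all sequences $C=C_0,C_1,\dots,C_l=C'$ of distinct maximal cliques.

Our first main result is the following formula.

**Theorem 6.** *Let*
$$
T(\mathcal K,m)=\max\left\{m^2,\ \max_{C\ne C'}\frac{m^{\min(|C|,|C'|)}}{\Gamma(C,C')}\right\}, \tag{3}
$$
*where the second term is omitted if $\mathcal K$ is complete. Then*
$$
\mathrm{Rel}(\mathcal K^{m+})\asymp T(\mathcal K,m),\qquad
\mathrm{Mix}(\mathcal K^{m+})\asymp\max\{T(\mathcal K,m),\ m^2\log m\}.
$$

Table 1 evaluates the formula for several core graphs.

| Core graph $\mathcal K$ | $\mathrm{Rel}(\mathcal K^{m+})$ | $\mathrm{Mix}(\mathcal K^{m+})$ |
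|---|---|---|
| A tree | $m^2$ | $m^2\log m$ |
| Two disjoint edges | $m^2\log m$ | $m^2\log m$ |
| Two disjoint $k$-cliques | $m^k$ | $m^k$ |
| Two disjoint $k$-cliques joined by an edge | $m^k/\log m$ | $m^k/\log m$ |
| Two disjoint $(k+1)$-cliques joined by an edge, with a new vertex adjacent to both ends of that edge | $m^k\log m$ | $m^k\log m$ |

*Table 1: Orders of the relaxation and mixing times. Here $k\ge3$ is fixed.*

In the second row, $X$ consists of two squares glued at a corner, whose relaxation time is a classical example (Saloff-Coste, 1997). The table contains every order that can occur.

**Corollary 7.** *The possible orders of $\mathrm{Rel}(\mathcal K^{m+})$ are exactly $m^\alpha(\log m)^\beta$ with an integer $\alpha\ge2$ and $\beta\in\{-1,0,1\}$, excluding $(\alpha,\beta)=(2,-1)$.*

The size formula does not determine the mixing formula. Let $\mathcal K_1$ be two triangles joined by an edge. Let $\mathcal K_2$ be two triangles sharing a vertex, with a pendant edge at another vertex. The recursion of He and Yu (2016) gives
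$$
f(\mathcal K_1,m)=f(\mathcal K_2,m)=(4m^3+28m^2+48m+24)\,m!.
$$
Yet the mixing times have orders $m^3/\log m$ and $m^2\log m$, respectively.

### 3.3 Algorithm

We store $m^i(\log m)^j$ as the pair $(i,j)$ and compare pairs lexicographically.

**Algorithm 1.** *Input:* a chordal graph $\mathcal K$. *Output:* $T(\mathcal K,m)$.

1. List the maximal cliques and compute $\gamma$ for every pair.
2. Find a maximum spanning tree on the maximal cliques with weights $\gamma$.
3. Set $\Gamma(C,C')$ to the smallest weight on the tree path from $C$ to $C'$.
4. Return the maximum in (3).

Step 3 uses the bottleneck property of maximum spanning trees. A chordal graph has at most $|V|$ maximal cliques, so the algorithm runs in polynomial time.

## 4. The slowest Markov equivalence classes

We now let the whole graph vary. Our lower bounds come from rooted sub-classes that form a very small part of their class.

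**Lemma 8.** *Let $v$ be a vertex of a UCCG $\mathcal U$. Form $\mathcal W$ from two disjoint copies of $\mathcal U$ by joining the two copies of $v$ with an edge. Then*
$$
\mathrm{Rel}(\mathcal W)\ge\frac{\mathrm{Size}(\mathcal U)}{2\,\mathrm{Size}(\mathcal U^{(v)})}.
$$

A first consequence is that slow mixing requires neither large cliques nor large degrees.

**Corollary 9.** *For every $k\ge1$, there is an outerplanar UCCG on $6k+2$ vertices, with maximum degree at most five, whose relaxation time is at least $\frac12(3/2)^k$.*

For the upper bound, we cover a class by products of permutohedra, following the idea of Bernstein and Tetali (2017). Partition the vertices of $\mathcal U$ into cliques, called *blocks*, and orient all edges between different blocks. Suppose that every choice of orderings of the blocks gives a member of $\Omega(\mathcal U)$. Then we call the set of these members a *cell*.

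**Lemma 10.** *If $\mathcal U$ is a UCCG on $p$ vertices, then $\Omega(\mathcal U)$ is a union of at most $2^{p-1}$ cells.*

Two large cells must have many pairs of vertices that share a block in both, and this gives many disjoint paths between them. The resulting bound is sharp in the exponent.

**Theorem 11.** *There is a constant $c>0$ such that, for all large $p$,*
$$
\left(\frac{c}{\log p}\right)^{p/2}\sqrt{p!}\ \le\ \max_{\mathcal C}\mathrm{Rel}(\mathcal C)\ \le\ 5p^2\,2^{p}\sqrt{p!},
$$
*where the maximum is over all essential graphs on $p$ vertices. Consequently, the largest relaxation time and the largest mixing time are both $(p!)^{1/2+o(1)}$.*

## 5. Conclusion and discussion

For every core graph, we have determined the orders of the relaxation and mixing times as functions of the number of dominating vertices. These orders depend on how the maximal cliques meet, which the size formula does not record. Over all classes on $p$ vertices, the worst mixing time is roughly the square root of the largest class size.

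Two questions remain open. The bounds in Theorem 11 differ by a factor $(\log p)^{p/2}e^{O(p)}$, and we do not know which is closer to the truth. Theorem 6 does not give leading constants, and in particular it does not decide whether the walk has a cutoff when $T(\mathcal K,m)=m^2$.

## Appendix A. Random paths and hitting times

We use the method of random paths (see Lyons and Peres, 2016). Consider a random path in a graph $H$ from $Y$ to $Z$, and let $n_e$ be the expected number of times it crosses the edge $e$. Its *cost* is $\sum_e n_e^2$. The Cauchy–Schwarz inequality gives
$$
(\mathbb E g(Y)-\mathbb E g(Z))^2\le \text{cost}\cdot\mathcal E_H(g). \tag{4}
$$
The square root of the cost is subadditive under concatenation.

**Lemma 12.** *Fix $d\ge1$ and $a,b\in[1,2]$ with $1/a+1/b=3/2$. For every probability distribution $\nu$ on $\{0,\dots,m\}^d$, there is a random path in this box that starts with law $\nu$, ends with the uniform law, and has cost*
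$$
O\Bigg(\|\nu\|_a^2\Big(\sum_{\rho=1}^{m+1}\rho^{-(d-1)(b-1)}\Big)^{2/b}\Bigg).
$$

*Proof.* Choose the endpoints $Y$ and $Z$ independently. Join them by a shortest lattice path that stays within bounded distance of the straight segment.

Given $Y=y$, consider an edge at distance $\rho$ from $y$. It can be used only if $Z$ lies in a certain cylinder of length $O(m)$ and radius $O(m/(1+\rho))$. This event has probability $O((1+\rho)^{1-d})$.

Let $\kappa(z)=(1+\|z\|_\infty)^{1-d}$ for $\|z\|_\infty\le m$, and let $\kappa(z)=0$ otherwise. The cost is then $O(\|\nu*\kappa\|_2^2)$. Young's inequality $\|\nu*\kappa\|_2\le\|\nu\|_a\|\kappa\|_b$ completes the proof. ∎

We also use the following published result.

**Lemma 13** (Oliveira, 2012; see also Peres and Sousi, 2015). *There is an absolute constant $c$ such that the walk on every finite connected graph $H$ satisfies*
$$
t_{\rm mix}(H)\le c\max\{\mathbb E_z\tau_A:\ z\in H,\ |A|\ge|H|/4\},
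$$
*where $\tau_A$ is the hitting time of $A$.*

## Appendix B. Proofs of Results

### Proof of Proposition 3

Take a member of $\Omega(\mathcal K^{m+})$. Its restriction $D$ to $V$ lies in $\Omega(\mathcal K)$. By acyclicity, the added children of $v$ are $w_1,\dots,w_{x_v}$. If $u\to v$ and $x_u<x_v$, then $u\to v\to w_{x_v}\to u$ is a cycle. The support of $x$ consists of parents of $w_1$, so it is a clique. Hence $(D,x)$ is a shape.

Conversely, take a shape and an ordering of the added vertices. List $V$ by decreasing $x_v$, breaking ties by a topological order of $D$. Insert $w_m,\dots,w_1$ in this order, placing $w_i$ after the vertices with $x_v\ge i$ and before the others. Orienting the edges along this list gives a DAG that extends $D$. In this DAG, the parents in $V$ of an added vertex lie in the support of $x$. So every parent set is a clique.

Reversing an edge of $\mathcal K$ changes only $D$. Reversing an edge $vw_i$ changes only $x_v$, by one. An edge between added vertices can be reversed only if their positions are consecutive. Reversing $w_{i+1}\to w_i$ creates a cycle exactly when $w_{i+1}\to v\to w_i$ for some $v$, that is, when some $x_v$ equals $i$. ∎

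### Proof of Proposition 4

The graphs $X$ and $\Sigma$ have bounded degree. Let $\omega$ be the clique number of $\mathcal K$. The function $g(x)=\sum_vx_v$ has $\mathcal E_X(g)\lesssim m^\omega$, and a largest box shows that $\mathcal V_X(g)\gtrsim m^{\omega+2}$. Hence $t_{\rm rel}(X)\gtrsim m^2$.

*Comparison of $\Sigma$ with $X$.* The fibre of $\Sigma$ over $x$ consists of those $D$ in which $u\to v$ for every edge with $x_u>x_v$. It has at most $\mathrm{Size}(\mathcal K)$ elements, and it is connected by Lemma 1(1).

Let $x$ and $x'$ be adjacent in $X$. The support of $x+x'$ is a clique. Order it by decreasing values of $x+x'$. Since $x$ and $x'$ differ by one in a single coordinate, both are nonincreasing in this order. By Lemma 1(2), some $D$ lies in both fibres. Thus all fibres are nonempty, and the union of two adjacent fibres is connected.

Lifting a function from $X$ to $\Sigma$ does not decrease $\mathcal V$, and it multiplies $\mathcal E$ by at most $\mathrm{Size}(\mathcal K)$. So $t_{\rm rel}(X)\lesssim t_{\rm rel}(\Sigma)$.

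Conversely, for a function $h$ on $\Sigma$, let $\bar h(x)$ be its maximum on the fibre over $x$. The connectivity and bounded size of the fibres, and of unions of adjacent fibres, give
$$
\mathcal E_X(\bar h)+\sum_{(D,x)\in\Sigma}(h(D,x)-\bar h(x))^2\lesssim\mathcal E_\Sigma(h). \tag{5}
$$
Hence $\mathcal V_\Sigma(h)\lesssim\mathcal E_\Sigma(h)+\mathcal V_X(\bar h)\lesssim t_{\rm rel}(X)\,\mathcal E_\Sigma(h)$.

*Comparison with a product.* By Proposition 3, $\Omega(\mathcal K^{m+})$ is the Cartesian product of $\Pi_m$ and $\Sigma$ with the swaps at non-free positions removed. We replace each missing edge by a detour, as in Diaconis and Saloff-Coste (1993).

To swap at position $i$, first lower every coordinate equal to $i$ to $i-1$, treating children in $D$ before their parents. Then swap, and restore the coordinates. This detour has length at most $2\omega+1$.

Each edge lies on boundedly many detours. Indeed, it determines the original $x$ up to boundedly many choices, the position $i$ is a coordinate of that $x$, and the ordering is then known up to the swap. The two forms $\mathcal E$ therefore agree up to a constant factor. By (2),
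$$
\mathrm{Rel}(\mathcal K^{m+})\asymp\max\{t_{\rm rel}(\Pi_m),t_{\rm rel}(\Sigma)\}\asymp t_{\rm rel}(\Sigma). \qquad ∎
$$

### Proof of Theorem 6

Write $T=T(\mathcal K,m)$. Steps 1 and 2 prove that $t_{\rm rel}(X)\asymp T$, which gives the first formula by Proposition 4. Steps 3 to 5 treat the mixing time.

**Step 1: the upper bound on $t_{\rm rel}(X)$.** Let $g_C$ be the mean of $g$ on $B_C$. We first show that
$$
(g_C-g_{C'})^2\lesssim\mathcal E_X(g)/\gamma(C,C'). \tag{6}
$$
Use the notation of Definition 5. We build a random path from a uniform point of $B_C$ to a uniform point of $B_{C'}$. Choose the coordinates in $S$ uniformly and keep them fixed. The cost is then $(m+1)^{-s}$ times the cost of the path in the remaining coordinates.

In those coordinates, go from a uniform point of $\{0,\dots,m\}^{C\setminus S}$ to the origin, and from there to a uniform point of $\{0,\dots,m\}^{C'\setminus S}$. By Lemma 12 with $(a,b)=(1,2)$, the cost is $O(\sum_{\rho\le m+1}\rho^{1-d})$. This is $O(m)$ for $d=1$, $O(\log m)$ for $d=2$, and $O(1)$ for $d\ge3$. By (4), this proves (6) in the first three cases of Definition 5.

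In the fourth case, let $v_0,\dots,v_l$ be a linking path, and let $e_v$ denote the unit vector of coordinate $v$. Choose $\rho\in\{1,\dots,m\}$ with probability proportional to $1/\rho$. Follow the axis-parallel path through the points
$$
\rho e_{v_0},\ \ \rho(e_{v_0}+e_{v_1}),\ \ \rho e_{v_1},\ \ \rho(e_{v_1}+e_{v_2}),\ \dots,\ \rho e_{v_l}.
$$
It has length $2l\rho$, and all its points have maximum norm $\rho$. So the paths for different $\rho$ are disjoint, and the cost is
$$
O\Big(\sum_{\rho\le m}\frac{\rho}{(\rho\log m)^2}\Big)=O(1/\log m).
$$
The law $\nu$ of either endpoint satisfies $\|\nu\|_{10/9}=O(1/\log m)$. Both boxes have dimension at least three. Lemma 12 with $(a,b)=(10/9,5/3)$ therefore connects each endpoint to a uniform point of its box at cost $O(1/\log^2m)$. This proves (6).

Apply (6) along an optimal sequence of cliques. This gives $(g_C-g_{C'})^2\lesssim\mathcal E_X(g)/\Gamma(C,C')$. Let $C^*$ be a largest clique. By (2) and the product rule, every box has relaxation time $O(m^2)$. Hence
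$$
\mathcal V_X(g)\le\sum_C\Big[\sum_{x\in B_C}(g(x)-g_C)^2+|B_C|\,(g_C-g_{C^*})^2\Big]\lesssim T\,\mathcal E_X(g).
$$

**Step 2: the lower bound on $t_{\rm rel}(X)$.** By Proposition 4, we may assume that $T$ grows faster than $m^2$. Choose maximal cliques $C_0,C_1$ attaining (3), and put
$$
k=\min(|C_0|,|C_1|),\qquad \theta=\Gamma(C_0,C_1).
$$
We have $\theta\ne m^{-1}$. Otherwise $T=m^{k+1}$ forces $k\ge2$, and then $\gamma(C_0,C_1)\ge1/\log m$, a contradiction. So $\theta$ is $m^s/\log m$, $m^s$ or $m^s\log m$ for some integer $s\ge0$.

Give colour 0 to the maximal cliques that can be reached from $C_0$ by steps of conductance greater than $\theta$. Give colour 1 to the others. Then $C_1$ has colour 1, and cliques of different colours have conductance at most $\theta$. Call a maximal clique and its box *large* if the clique has at least $s+3$ vertices.

We construct a function $g$ with $\mathcal E_X(g)\lesssim\theta$ that equals $i$ at all points with support $C_i$, for $i=0,1$. Such a function has $\mathcal V_X(g)\gtrsim m^k$, so it proves the bound. Let $x_{(j)}$ denote the $j$th largest coordinate of $x$, and set $x_{(0)}=m$.

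*Case (i): $\theta=m^s$ or $\theta=m^s\log m$.* Here $k\ge s+3$, so $C_0$ and $C_1$ are large. Two large cliques sharing more than $s$ vertices have conductance at least $m^{s+1}/\log m$. Hence large cliques of different colours share at most $s$ vertices. If $\theta=m^s$ and they share exactly $s$ vertices, then they are not linked.

Let $X^\circ$ be the subgraph induced by the points whose support has more than $s$ vertices. For $x\in X^\circ$, let $\delta_i(x)$ be the smaller of $m$ and the distance within $X^\circ$ from $x$ to the large boxes of colour $i$. We claim that
$$
\delta_0(x)+\delta_1(x)\ge
\begin{cases}x_{(s+1)}&\text{always},\\ x_{(s)}&\text{if }\theta=m^s.\end{cases} \tag{7}
$$

If the first bound fails, then the $s+1$ largest coordinates of $x$ stay positive along both shortest paths. So two large cliques of different colours share $s+1$ vertices, which is impossible.

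If the second bound fails, let $S$ index the $s$ largest coordinates of $x$. We obtain a path in $X^\circ$ between large boxes $B_C$ and $B_{C'}$ of different colours, along which every support contains $S$. Thus $C\cap C'=S$. After $S$ is removed, the supports along this path are nonempty cliques of common neighbours of $S$, and consecutive ones are nested. Hence $C$ and $C'$ are linked, which is again impossible. This proves (7).

Put $g=\delta_0/(\delta_0+\delta_1)$ on $X^\circ$ and $g=0$ elsewhere. The edges with an end outside $X^\circ$ contribute $O(m^s)$ to $\mathcal E_X(g)$. Within $X^\circ$, the function $g$ equals $i$ on every large box of colour $i$.

The remaining edges lie in boxes of dimension at most $s+2$. Each $\delta_i$ changes by at most one along an edge $xx'$ of $X^\circ$, so
$$
|g(x)-g(x')|\le\frac1{\delta_0(x)+\delta_1(x)}.
$$
For $1\le j\le s+1$ and $\rho\ge1$, such a box has $O(m^{j-1}\rho^{s+2-j})$ points with $x_{(j)}=\rho$.

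By the first bound in (7), the remaining edges contribute $O(m^s\sum_{\rho\le m}\rho^{-1})=O(m^s\log m)$. If $\theta=m^s$, the second bound improves this to $O(m^{s-1}\sum_{\rho\le m}1)$ for $s\ge1$, and to $O(m^2\cdot m^{-2})$ for $s=0$. In all cases $\mathcal E_X(g)\lesssim\theta$.

*Case (ii): $\theta=m^s/\log m$.* Here $k\ge s+2$. Maximal cliques of different colours share at most $s$ vertices. If they share exactly $s$, then they are not both large.

We can therefore colour smaller cliques as follows. If $|Q|>s$, let $\chi(Q)$ be the common colour of the maximal cliques containing $Q$. If $|Q|=s$, let $\chi(Q)$ be the common colour of the large cliques containing $Q$, or $0$ if there are none.

Put $g(x)=0$ if the support $Q$ of $x$ has fewer than $s$ vertices. Otherwise let $S$ index the $s$ largest coordinates of $x$, and put
$$
g(x)=(1-\varphi(x))\,\chi(S)+\varphi(x)\,\chi(Q),\qquad
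\varphi(x)=\frac{\log(1+x_{(s+1)})}{\log(1+x_{(s)})}.
$$
If $S$ is not unique, then $\varphi(x)=1$, so $g$ is well defined. If $Q=S$, then $\varphi(x)=0$. Hence, in a box $B_C$, we may replace $\chi(Q)$ by the colour of $C$.

The edges with an end whose support has fewer than $s$ vertices contribute $O(m^{s-1})$. The other edges of large boxes contribute nothing. For each remaining edge $xx'$, sorting by $x+x'$ gives a set $S$ that is valid for both ends. Therefore
$$
|g(x)-g(x')|\le|\varphi(x)-\varphi(x')|\lesssim\frac1{(1+x_{(s+1)})\log(1+x_{(s)})}.
$$
Suppose $s\ge1$. A box of dimension at most $s+2$ has $O(m^{s-1}(1+\rho'))$ points with $x_{(s)}=\rho$ and $x_{(s+1)}=\rho'$. Up to a constant factor, the remaining edges thus contribute at most
$$
m^{s-1}\sum_{\rho=1}^m\sum_{\rho'=0}^{\rho}\frac{1}{(1+\rho')\log^2(1+\rho)}
\lesssim m^{s-1}\sum_{\rho=1}^m\frac1{\log(1+\rho)}\lesssim\frac{m^s}{\log m}.
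$$
For $s=0$, the corresponding bound is $\sum_{\rho'\le m}1/((1+\rho')\log^2(1+m))\lesssim1/\log m$. Hence $\mathcal E_X(g)\lesssim\theta$.

This $g$ has the required values on $B_{C_i}$ when $C_i$ is large. In general, we have $g=i+o(1)$ at the points of $B_{C_i}$ whose coordinates in $C_i$ are all at least $m/2$. These points form a constant fraction of the box, so $\mathcal V_X(g)\gtrsim m^k$ still holds. This completes Step 2.

**Step 3: $t_{\rm mix}(\Sigma)\lesssim T$.** We use Lemma 13 and a truncation argument familiar from the theory of Green functions (Grüter and Widman, 1982).

Fix $A\subseteq\Sigma$ with $|A|\ge|\Sigma|/4$, and fix $z\notin A$. Let $h(y)$ be the expected time that the walk from $z$ spends at $y$ before $\tau_A$. Then $\mathbb E_z\tau_A=\sum_yh(y)$. Every function $\phi$ that vanishes on $A$ satisfies
$$
\sum_{yy'\in E(\Sigma)}(h(y)-h(y'))(\phi(y)-\phi(y'))=\phi(z),
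\qquad \sum_y\phi(y)^2\le4\,\mathcal V_\Sigma(\phi).
$$
For $\mu,\lambda\ge0$, let $\phi_{\mu,\lambda}=\min\{(h-\mu)_+,\lambda\}$. The first identity gives $\mathcal E_\Sigma(\phi_{\mu,\lambda})\le\lambda$.

Fix a box $B_C$ of dimension $d$, and let $\mu$ be a median of $\bar h$ on it. Using $\phi_{0,\mu}$, we get $\mu^2|B_C|/2\le4\,t_{\rm rel}(\Sigma)\,\mu$. Hence $\mu|B_C|\lesssim T$.

For $\lambda>0$, let $\varepsilon(\lambda)$ be the fraction of $B_C$ on which $\bar h\ge\mu+\lambda$, and suppose it is positive. The function $\bar\phi_{\mu,\lambda}$ equals $\lambda$ on this set. Its mean on $B_C$ is at most $\lambda/2$, and $\mathcal E_X(\bar\phi_{\mu,\lambda})\lesssim\lambda$ by (5).

Choose $b\in(1,2)$ with $(d-1)(b-1)<1$, and put $\eta=2/b-1\in(0,1)$. Apply Lemma 12 to the uniform distribution on the set just described. The cost is $O(\varepsilon(\lambda)^{-\eta}m^{2-d})$. By (4),
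$$
\lambda\lesssim\varepsilon(\lambda)^{-\eta}m^{2-d},\qquad\text{so}\qquad
\varepsilon(\lambda)\lesssim\min\{1,(m^{2-d}/\lambda)^{1/\eta}\}.
$$
Since $1/\eta>1$, it follows that
$$
\sum_{x\in B_C}(\bar h(x)-\mu)_+=|B_C|\int_0^\infty\varepsilon(\lambda)\,d\lambda\lesssim m^2.
$$
Summing over the boxes gives $\mathbb E_z\tau_A\lesssim T$, and Lemma 13 completes the step.

**Step 4: the upper bound on the mixing time.** By Proposition 3, the shape performs the walk on $\Sigma$. Step 3 lets us couple two copies of the walk on $\Omega(\mathcal K^{m+})$ so that their shapes agree at a time $O(T)$ with probability at least $7/8$.

From then on, keep the shapes equal and couple the orderings as in Aldous (1983). Each free position $i$ rings at rate two, and a fair coin is tossed.

- If some added vertex has position $i$ in one copy and $i+1$ in the other, the coin selects the one copy that swaps.
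- Otherwise, the coin decides whether both copies swap or neither does.

The two positions of an added vertex $w$ cannot cross without meeting, and they stay equal once they meet. So they have met by the time $w$ reaches position 1 in the copy where it started higher.

In one copy, the shape and the position of $w$ together perform the walk on a spanning subgraph of the product of $\Sigma$ and the path $1,\dots,m$. The detours in the proof of Proposition 4 apply to this subgraph too. So there is a constant $c$ such that $\sum\phi^2\le cm^2\mathcal E(\phi)$ for every $\phi$ that vanishes at position 1.

Consequently, from any start, $w$ avoids position 1 until time $t$ with probability at most $(m|\Sigma|)^{1/2}e^{-t/(cm^2)}$. The size $|\Sigma|$ is polynomial in $m$. A union bound over $w$ shows that the orderings agree after a further time $O(m^2\log m)$ with probability at least $7/8$. Hence $\mathrm{Mix}(\mathcal K^{m+})\lesssim T+m^2\log m$.

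**Step 5: the lower bound on the mixing time.** The bound $\mathrm{Mix}(\mathcal K^{m+})\gtrsim T$ follows from (1). For the bound $m^2\log m$, we adapt the statistic of Wilson (2004).

Mark the added vertices that start in positions $1,\dots,\lfloor m/2\rfloor$. Let $\psi(i)=\cos(\pi(i-\frac12)/m)$, and let $\Phi_t$ be the sum of $\psi$ over the marked positions at time $t$. Then $\Phi_0\gtrsim m$.

Condition on the entire trajectory of the shape. Positions $i$ and $i+1$ are then swapped at a deterministic rate $r_i(t)\in\{0,1\}$. Let $u_t(i)$ be the probability that position $i$ is marked, and put $\Delta_i=u_t(i)-u_t(i+1)$. With $r_0=r_m=0$,
$$
\dot\Delta_i=r_{i-1}\Delta_{i-1}+r_{i+1}\Delta_{i+1}-2r_i\Delta_i .
$$
So all $\Delta_i$ remain nonnegative. The function $\psi$ is decreasing, and it is an eigenfunction of the Laplacian of the path. Therefore
$$
\frac{d}{dt}\mathbb E\Phi_t=-\sum_ir_i\,(\psi(i)-\psi(i+1))\Delta_i
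\ \ge\ -(2-2\cos(\pi/m))\,\mathbb E\Phi_t .
$$
At time $t_1=m^2\log m/(4\pi^2)$, we thus have $\mathbb E\Phi_{t_1}\gtrsim m^{3/4}$.

Let $\psi_t(i)$ be the expected value of $\psi$ at time $t_1$ for a vertex that has position $i$ at time $t$. The sum of $\psi_t$ over the marked positions is a martingale that ends at $\Phi_{t_1}$. Its quadratic variation gives
$$
\operatorname{Var}\Phi_{t_1}\le\int_0^{t_1}\sum_ir_i\,(\psi_t(i)-\psi_t(i+1))^2\,dt
=\frac12\sum_i\big(\psi_{t_1}(i)^2-\psi_0(i)^2\big)\le\frac m2 .
$$
These bounds hold for every trajectory of the shape. Under the uniform distribution, $\Phi$ has mean $0$ and variance $O(m)$. By Chebyshev's inequality, the total variation distance at time $t_1$ tends to one. ∎

### Proof of Corollary 7

By (3), no other order is possible. It remains to verify Table 1.

In a tree, two edges with a common vertex have conductance $1$, so $T=m^2$. In the second and third rows there are only two maximal cliques, with conductances $1/\log m$ and $1$, respectively.

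In the fourth row, the two $k$-cliques are linked and have conductance $\log m$. Each has conductance $1$ with the joining edge. Hence $T=m^k/\log m$.

In the fifth row, the two $(k+1)$-cliques have conductance $\log m$. Each has conductance $m/\log m$ with the triangle. Hence $\Gamma=m/\log m$ for all pairs, and $T=m^k\log m$. ∎

### Proof of Lemma 8

Let $vv'$ be the joining edge. If $v\to v'$, then $v'$ has no other parent. So the second copy is $v'$-rooted, while the first copy is arbitrary. Each direction of $vv'$ therefore occurs in $\mathrm{Size}(\mathcal U)\,\mathrm{Size}(\mathcal U^{(v)})$ members.

The edge can be reversed exactly when both copies are rooted at its ends. Hence the indicator $g$ of $v\to v'$ satisfies
$$
\mathcal V(g)=\tfrac12\,\mathrm{Size}(\mathcal U)\,\mathrm{Size}(\mathcal U^{(v)}),\qquad
\mathcal E(g)=\mathrm{Size}(\mathcal U^{(v)})^2. \qquad ∎
$$

### Proof of Corollary 9

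A diamond is a complete graph on four vertices with one edge removed. It has two orientations rooted at a given vertex of degree two, and three rooted at a given vertex of degree three.

Let $\mathcal U$ be a chain of $k$ diamonds in which consecutive diamonds share one vertex. In the $i$th diamond, $z_{i-1}$ has degree two and $z_i$ has degree three.

In a $z_0$-rooted member, $z_{i-1}\to z_i$ prevents $z_i$ from having a parent in the next diamond. So the $i$th diamond is rooted at $z_{i-1}$ for every $i$, and $\mathrm{Size}(\mathcal U^{(z_0)})=2^k$. Rooting the $i$th diamond at $z_i$ instead gives $\mathrm{Size}(\mathcal U)\ge3^k$. Now apply Lemma 8 with $v=z_0$. ∎

### Proof of Lemma 10

The blocks that we construct are the residuals of a perfect sequence of cliques (see Lauritzen, 1996).

Fix $D\in\Omega(\mathcal U)$ and a topological order of $D$. Let $F_v$ be the clique consisting of $v$ and its parents. Every maximal clique equals $F_v$ for its last vertex $v$.

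If $F_v$ is not maximal, let $v^+$ be the first vertex outside $F_v$ that is adjacent to all of $F_v$. It is not a parent of $v$, so it comes after $v$, and all of $F_v$ are parents of $v^+$. A further parent would be an earlier vertex adjacent to all of $F_v$. Hence the parent set of $v^+$ is exactly $F_v$.

The map $v\mapsto v^+$ is therefore injective. It partitions the vertices into directed paths, with one path ending at the last vertex of each maximal clique $C$. Let $R_C\subseteq C$ be the vertex set of this path. The parents of a vertex of $R_C$ are its predecessors on the path and the vertices of $C\setminus R_C$.

Rank the maximal cliques by the first vertices of their paths. Then $C\setminus R_C$ is covered by blocks of smaller rank. So arbitrary reorderings of the blocks keep the orientation acyclic. They also keep the parents of each vertex of $R_C$ inside $C$. Thus $D$ lies in a cell, and this cell is determined by the family $(R_C)$.

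It remains to count these families. Each vertex lies in the block of the lowest-ranked maximal clique that contains it. Let $(R'_C)$ be another partition of the vertices with $R'_C\subseteq C$ and $|R'_C|=|R_C|$ for all $C$. Each vertex receives at least as high a rank from $(R'_C)$ as from $(R_C)$, and the two sums of ranks are equal. Hence $R'_C=R_C$ for all $C$.

So the family is determined by the positive integers $|R_C|$, which sum to $p$. There are at most $2^{p-1}$ such sequences. ∎

### Proof of Theorem 11

*The upper bound.* By Lemma 1(3), it suffices to treat a UCCG $\mathcal U$ on $p$ vertices. Let $g$ be a function on $\Omega(\mathcal U)$, and let $g_F$ be its mean on a cell $F$. A cell induces a Cartesian product of graphs $\Pi_k$. By (2),
$$
\sum_{D\in F}(g(D)-g_F)^2\le p^2\mathcal E(g). \tag{8}
$$

Take the cover from Lemma 10. Let $F'$ be its largest cell, and let $F$ be any of its cells. Put
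$$
N=\prod_{R,R'}|R\cap R'|!\,,
$$
where $R$ and $R'$ run over the blocks of $F$ and $F'$, respectively.

There are $N$ ways $\sigma$ to order all the sets $R\cap R'$. For each of them, choose $D_\sigma\in F$ and $D'_\sigma\in F'$ that agree with $\sigma$. By Lemma 1(1), these two DAGs are joined by a path of length at most $p^2$ all of whose members agree with $\sigma$. The $N$ paths are therefore vertex-disjoint. By the Cauchy–Schwarz inequality and (8),
$$
N(g_F-g_{F'})^2\le3\sum_\sigma\Big[(g_F-g(D_\sigma))^2+(g(D_\sigma)-g(D'_\sigma))^2+(g(D'_\sigma)-g_{F'})^2\Big]\le9p^2\mathcal E(g).
$$

Let $G$ and $G'$ be the groups of vertex permutations that preserve every block of $F$ and of $F'$, respectively. Then $|G|=|F|$, $|G'|=|F'|$ and $|G\cap G'|=N$. Consequently,
$$
\Big(\frac{|F|}{N}\Big)^2\le\frac{|G|\,|G'|}{|G\cap G'|}=|GG'|\le p!.
$$
Summing over the cells gives
$$
\mathcal V(g)\le\sum_F\Big[\sum_{D\in F}(g(D)-g_F)^2+|F|\,(g_F-g_{F'})^2\Big]\le2^{p-1}\cdot10p^2\sqrt{p!}\ \mathcal E(g).
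$$

*The lower bound.* Take a clique that is the disjoint union of sets $A_1,\dots,A_k$, each of size $r$. Add an induced path $z_1,\dots,z_k$, and join $z_i$ to $A_1\cup\dots\cup A_i$. Call the resulting graph $\mathcal U$.

List its vertices in the groups
$$
\{z_1\},\quad A_1\cup\{z_2\},\quad\dots,\quad A_{k-1}\cup\{z_k\},\quad A_k .
$$
The earlier neighbours of each vertex form a clique, so $\mathcal U$ is a UCCG. By Lemma 1(2), $\mathrm{Size}(\mathcal U)\ge(kr)!$.

Consider a $z_1$-rooted member. All edges at $z_1$ point away from it, and the absence of v-structures forces the following directions in turn.

1. We have $z_i\to z_{i+1}$, because the path is induced.
2. We have $z_i\to a$ for $a\in A_i$, because $a$ is not adjacent to $z_{i-1}$ when $i\ge2$.
3. Each $a\in A_i$ points to all of $A_j$ for $j>i$ and to $z_j$ for $j\ge i+2$, because these vertices are not adjacent to $z_i$.

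Only the edges inside the groups remain. Hence $\mathrm{Size}(\mathcal U^{(z_1)})\le((r+1)!)^k$.

Choose $r=\lceil\log p\rceil$ and $k=\lfloor p/(2r+2)\rfloor$, so that $kr=p/2-O(p/\log p)$. The graph $\mathcal W$ of Lemma 8, with $v=z_1$, has at most $p$ vertices. We add isolated vertices to reach $p$, which does not change the walk. Then
$$
\log\mathrm{Rel}(\mathcal W)\ge\log\frac{(kr)!}{2\,((r+1)!)^k}\ge\frac p2\log p-\frac p2\log\log p-O(p).
$$
This proves the lower bound. The statement about mixing times follows from (1), since a class has at most $p!$ members. ∎
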